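# Change point analysis up to rotations – what can be detected beyond the eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hankel transform change point test of Lukić and Milošević allows every matrix observation its own unknown rotation, and it uses only the eigenvalues. We determine which changes any test of the same null hypothesis can detect. When the rotations stay fixed, a change is undetectable exactly when the laws before and after it are random rotations of one common law. A single statistic detects all other changes. Unless the initial law is orthogonally invariant, these include an open and dense set of the changes that preserve the law of the eigenvalues. When the rotations move, we find the exact entropy of their path at which detection becomes impossible. For a change in the relative orientation of two Wishart regimes, we show that this threshold is positive and at most one bit per observation, in every dimension.

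## 1 Introduction

Sequences of positive definite matrices, such as daily covariance matrices of returns, are common in finance and imaging. Following the scheme of Hušková and Meintanis [8], Lukić and Milošević [11] built a change point test for such data from the orthogonally invariant Hankel transform of [5]. Their null hypothesis is that the observations are *orthogonally invariant in distribution* (OID): any two have the same law after one of them is conjugated by a suitable orthogonal matrix.

Their statistic depends only on the eigenvalues. The same holds for the two-sample test of [10], and for the group-averaged kernel tests of [4] when applied to matrices. Such tests are blind to every change that preserves the law of the eigenvalues [17, Proposition 2.1]. Tests that use the whole matrix, such as [14], address the smaller null hypothesis of equal laws. The Hunt–Stein averaging argument [9] shows that nothing beyond the eigenvalues helps against the worst possible rotations.

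However, the OID relation is finer than equality of eigenvalue laws. Suppose that calm and volatile days occur at random, and that each kind has its own principal axis. No rotation of the law alters the angle between the two axes, so a change of this angle belongs to the alternative in [11]. Yet each day shows only one regime, and under the null hypothesis it may be rotated at will. Can a valid test see such a change? More generally, *which alternatives to the OID hypothesis can be detected at all?*

We have not found this question in the literature. We answer it in three parts, without parametric or moment assumptions.

1) If the rotations happen to stay fixed, a change is detectable if and only if the two laws are not random rotations of a common law (Theorem 1).
2) If the rotations move, the change is detectable along every class of paths of entropy $h<\infty$ or less if and only if $h<R_\theta$. Here $R_\theta$ is the minimal mutual information defined in (3) (Theorem 2).
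3) For an initial law with a density, the eigenvalues reveal all detectable changes if and only if that law is orthogonally invariant (Theorem 3).

Several tools are borrowed. Taking convex hulls against an arbitrarily varying nuisance parameter is standard; see [3]. The closest relative of Theorem 2 is the theory of channel resolvability [6, 19], in particular the result of Watanabe and Hayashi [18] on the least randomness needed to imitate a given i.i.d. channel output. In our problem no target is given. The data may imitate any mixture of null laws, and one test must work without knowing the laws on either side of the change.

Section 2 introduces the statistic and treats fixed rotations. Section 3 establishes the threshold. Section 4 compares the attainable power with that of eigenvalue tests, and Section 5 contains examples.

## 2 The test statistic

Fix $m\ge2$ and let $\mathcal X$ be the cone of positive definite $m\times m$ matrices. Let $\mathcal P$ and $\mathcal M$ be the sets of probability laws on $\mathcal X$ and on $O(m)$, with their weak topologies. The set $\mathcal M$ is compact.

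For independent $Y\sim F\in\mathcal P$ and $U\sim\mu\in\mathcal M$, denote the law of $UYU'$ by $\mu F$. It is jointly continuous in $(\mu,F)$. We write $gF$ when $\mu$ is the point mass at $g$, and $\bar F$ when $\mu$ is the Haar measure. Thus $F$ and $G$ are OID when $G=gF$ for some $g$, and they have the same eigenvalue law when $\bar F=\bar G$.

For independent $X_1,\dots,X_n$, the hypotheses of [11] are
$$
\begin{aligned}
H_0&:\ X_i\sim g_iQ\quad(1\le i\le n),\\
H_1&:\ X_i\sim g_iF\quad(i\le k),\qquad X_i\sim g_iG\quad(i>k),
\end{aligned}\tag{1}
$$
where $F$ and $G$ are not OID. The laws, the index $k$ and the *path* $\mathbf g=(g_1,\dots,g_n)\in O(m)^n$ are unknown. A test, possibly randomized, has level $\alpha$ if it rejects with probability at most $\alpha$ under $H_0$ for **all** $Q$ and **all** paths. Restrictions on the path below concern only the alternative.

Fix a real $\nu>(m-2)/2$. Let $J_\nu$ be the Bessel function of one matrix argument, normalized by $J_\nu(0)=1$. Let $W_m(a,\Sigma)$ be the Wishart law with density proportional to $(\det x)^{a-(m+1)/2}\operatorname{etr}(-\Sigma x)$, and put $W=W_m(\nu+\frac{m+1}2,I)$. Define elements of $L^2(W)$ by
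$$
\Phi(x)(T)=J_\nu(Tx),\qquad \mathcal H_F=\int\Phi\,dF .
$$
Then $\mathcal H_F$ is the Hankel transform of $F$, and the orthogonally invariant transform used in [11] is $\mathcal H_{\bar F}$. The latter determines exactly $\bar F$. (The first arXiv version of [10] states that it determines the OID class. The pair $F,\bar F$ shows that this requires an invariance assumption, as in [5, Theorem 2.13].)

**Definition 1.** The laws $F$ and $G$ are *compatible* if $F=\rho_1Q$ and $G=\rho_2Q$ for some $Q\in\mathcal P$ and $\rho_1,\rho_2\in\mathcal M$. The set of compatible pairs is denoted by $\mathcal C$.

OID laws are compatible, and compatible laws have the same eigenvalue law.

**Lemma 1.**

(i) The map $\Phi$ is continuous and $\|\Phi\|\le1$. The set $\{\mathcal H_F:F\in\mathcal P\}$ is totally bounded.

(ii) $\|\mathcal H_{\mu F}-\mathcal H_{\mu G}\|\le\|\mathcal H_F-\mathcal H_G\|$.

(iii) $F_j\to F$ in $\mathcal P$ if and only if $\|\mathcal H_{F_j}-\mathcal H_F\|\to0$.

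(iv) The set $\mathcal C$ is closed.

*Proof.* By Herz's Poisson integral [5, (2.12)], $V\mapsto J_\nu(V'V)$ is the Fourier transform of a probability density on $\mathbb R^{m\times m}$. Hence $|J_\nu(Tx)|\le1$, and $\Phi$ is continuous on the closed cone. The Riemann–Lebesgue lemma and dominated convergence give $\|\Phi(x)\|\to0$ as $\|x\|\to\infty$. So the range of $\Phi$ has a compact closed convex hull, which proves (i). Statement (ii) follows from $\mathcal H_{gF}(T)=\mathcal H_F(g'Tg)$ and the invariance of $W$.

In (iii), weak convergence implies norm convergence by dominated convergence. Conversely, [5, (2.14)] gives, for $Z>I$,
$$
\int\mathcal H_F(T)\operatorname{etr}(-(Z-I)T)\,dW(T)=(\det Z)^{-\nu-\frac{m+1}2}\int\operatorname{etr}(-Z^{-1}x)\,dF(x).
$$
Norm convergence therefore implies convergence of the Laplace transforms on an open set. Every vague limit point of $(F_j)$ on the closed cone then equals $F$, so $F_j\to F$.

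For (iv), suppose that $\rho_{1j}Q_j\to F$ and $\rho_{2j}Q_j\to G$. The laws $Q_j$ and $\rho_{1j}Q_j$ agree on invariant compact sets, so $(Q_j)$ is tight. Pass to a subsequence along which $Q_j$, $\rho_{1j}$ and $\rho_{2j}$ converge. ∎

By Lemma 1, the quantity
$$
D(F,G)=\inf_{(P_1,P_2)\in\mathcal C}\max\big(\|\mathcal H_F-\mathcal H_{P_1}\|,\|\mathcal H_G-\mathcal H_{P_2}\|\big)
$$
vanishes exactly on $\mathcal C$. It also satisfies $2D(F,G)\ge\|\mathcal H_{\bar F}-\mathcal H_{\bar G}\|$, and the right-hand side is the distance used in [11].

Let $\hat F_k$ and $\hat F^0_{n-k}$ be the empirical laws of the first $k$ and the last $n-k$ observations. We propose the statistic
$$
\mathcal T_n=\max_{1\le k<n}\frac{\min(k,n-k)}{\sqrt n}\,D(\hat F_k,\hat F^0_{n-k}),
$$
and reject $H_0$ when $\mathcal T_n\ge c_\alpha=\sqrt{8\log(4/\alpha)}$.

**Theorem 1.** *This test has level $\alpha$ for every $n$. Consider the alternative in (1) with $g_1=\dots=g_n=I$.*

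*(a) If $F$ and $G$ are compatible, every level $\alpha$ test has power at most $\alpha$, for all $n$ and $k$.*

*(b) Otherwise $D(F,G)>0$, and the test based on $\mathcal T_n$ has power at least $1-\beta$ whenever*
$$\min(k,n-k)\,D(F,G)\ge(c_\alpha+c_\beta)\sqrt n .$$

*Proof.* Put
$$
S_j=\sum_{i\le j}\big(\Phi(X_i)-E\Phi(X_i)\big),\qquad S^*=n^{-1/2}\max_j\max(\|S_j\|,\|S_n-S_j\|).
$$
For a Hilbert space martingale with $n$ increments of norm at most $2$, the maximal norm reaches $t$ with probability at most $2e^{-t^2/(8n)}$ [15, Theorem 3.5]. Applying this forwards and backwards gives
$$
\mathbb P(S^*\ge c)\le4e^{-c^2/8}.\tag{2}
$$

Under $H_0$, the average laws of the two segments are compatible for every split. Hence $\mathcal T_n\le S^*$, and (2) gives the level. Under the alternative, the triangle inequality gives
$$
\mathcal T_n\ge n^{-1/2}\min(k,n-k)D(F,G)-S^*,
$$
and (2) gives (b).

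For (a), the law $(\rho_1Q)^{\otimes k}\otimes(\rho_2Q)^{\otimes(n-k)}$ is a mixture of null laws. It arises by drawing the path from $\rho_1^{\otimes k}\otimes\rho_2^{\otimes(n-k)}$. ∎

Nothing changes if all laws in (1) are required to have densities. To see this, let $\sigma\in\mathcal M$ be absolutely continuous and invariant under conjugation. Then $\sigma F=\rho_1(\sigma Q)$ and $\sigma G=\rho_2(\sigma Q)$, and $\sigma Q\ll\bar F$ has a density. As $\sigma$ concentrates at the identity, $\sigma F\to F$ and $\sigma G\to G$ in total variation, so (a) persists.

## 3 Asymptotic results

We now let the rotations move under the alternative. A *class of paths* is a sequence $\mathcal A=(\mathcal A_n)$ of nonempty sets $\mathcal A_n\subset O(m)^n$. Let $N(\mathcal A_n,\varepsilon)$ be the covering number in the metric $n^{-1}\sum_i\|g_i-\tilde g_i\|$. The *entropy* of the class is
$$
h(\mathcal A)=\sup_{\varepsilon>0}\limsup_{n\to\infty}\frac1n\log N(\mathcal A_n,\varepsilon).
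$$
For instance, paths with $\sum_i\|g_{i+1}-g_i\|\le\ell_n=o(n)$ form a class of entropy zero, since they are approximated by paths with $o(n)$ jumps. Paths that switch freely among $q$ given rotations form a class of entropy $\log q$.

Let $I(\mu,F)$ be the mutual information between $U\sim\mu$ and $UYU'$, where $Y\sim F$ is independent of $U$. For $\theta\in(0,1)$ define
$$
R_\theta(F,G)=\inf\big\{\theta I(\mu_1,F)+(1-\theta)I(\mu_2,G):\ (\mu_1F,\mu_2G)\in\mathcal C\big\},\tag{3}
$$
with $\inf\emptyset=\infty$.

Mutual information is lower semicontinuous under weak convergence of the joint law [16]. Since $\mathcal M$ is compact and $\mathcal C$ is closed, $R_\theta$ is lower semicontinuous, and a finite infimum in (3) is attained. If $I(\mu,F)=0$, then $\mu F=gF$ for some $g$. Hence $R_\theta(F,G)=0$ exactly when $F$ and $G$ are compatible. If $\bar F\ne\bar G$, then $R_\theta(F,G)=\infty$.

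**Theorem 2.** *Let $\alpha\in(0,1)$.*

*(a) For every class $\mathcal A$ there are level $\alpha$ tests $\phi_n$, depending only on $\mathcal A$ and $\alpha$, with the following property. Whenever $k_n/n\to\theta\in(0,1)$ and $h(\mathcal A)<R_\theta(F,G)$, their type II error tends to zero exponentially fast, uniformly over $\mathbf g\in\mathcal A_n$.*

*(b) If $k_n/n\to\theta\in(0,1)$ and $R_\theta(F,G)<\infty$, there is a class $\mathcal A$ with $h(\mathcal A)\le R_\theta(F,G)$ such that all level $\alpha$ tests $\phi_n$ satisfy*
$$
\limsup_{n\to\infty}\ \min_{\mathbf g\in\mathcal A_n}E_{F,G,k_n,\mathbf g}\,\phi_n\le\alpha .
$$
*These tests may depend on $F$, $G$, $k_n$ and $\mathcal A$.*

*Proof.* The idea in (a) is to forecast each observation from the preceding ones. Keeping all forecasts consistent with a single null law costs about $nR_\theta$ units of information, which a class of smaller entropy cannot supply.

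In Step (I), we show that the cost (3) is stable under small errors. In Step (II), we construct a test for known $(F,G,\theta)$ and a finite set of paths. In Step (III), we raise its power and make it insensitive to perturbations. In Step (IV), we remove the dependence on $(F,G,\theta)$. Step (V) proves (b).

We need two auxiliary notions. First, for $Q\in\mathcal P$, the set $K_Q=\{\mathcal H_{\rho Q}:\rho\in\mathcal M\}$ is compact and convex. Let $e_Q(v)$ be $v$ minus its nearest point in $K_Q$. Then
$$
\langle e_Q(v),v-w\rangle\ge\|e_Q(v)\|^2\qquad(w\in K_Q).\tag{4}
$$
We use this inequality as in Blackwell's approachability argument [2].

Second, a *quantizer of accuracy $\eta$* is a Markov kernel $\kappa$ that replaces $x\in\mathcal X$ by a random element $Z$ of a finite set $S\subset\mathcal X$. We require that the probabilities $\kappa(s\mid x)$ be continuous in $x$ and bounded below by some $b>0$, and that $E\|\Phi(Z)-\Phi(x)\|\le\eta$ for all $x$.

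Quantizers of every accuracy exist by Lemma 1(i). Choose $S$ so that $\Phi(S)$ is an $\eta/2$-net of $\Phi(\mathcal X)$, and take $\kappa(s\mid x)\propto\exp(-L\|\Phi(s)-\Phi(x)\|)$ with $L$ large. We write $I_\kappa(\mu,F)$ for the mutual information between $U$ and the quantized value of $UYU'$.

In Steps (I)–(III), fix $(F,G,\theta)$ and numbers
$$
h(\mathcal A)<r<r_1<r_2<R_\theta(F,G).
$$

**Step (I).** We claim that there is $\delta\in(0,1)$ such that, for every quantizer of accuracy $\delta$ and all $Q,\mu_1,\mu_2$,
$$
\max\big(\|e_Q(\mathcal H_{\mu_1F})\|,\|e_Q(\mathcal H_{\mu_2G})\|\big)\le\delta
\ \Longrightarrow\
\theta I_\kappa(\mu_1,F)+(1-\theta)I_\kappa(\mu_2,G)\ge r_2 .\tag{5}
$$

Otherwise take counterexamples with $\delta_j\to0$, and pass to a subsequence with $\mu_{1j}\to\mu_1$ and $\mu_{2j}\to\mu_2$. Since $D(\mu_{1j}F,\mu_{2j}G)\le\delta_j$, Lemma 1 gives $(\mu_1F,\mu_2G)\in\mathcal C$.

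Let $U_j\sim\mu_{1j}$ and let $Z_j$ be the quantized value of $U_jYU_j'$. Then $(U_j,\Phi(Z_j))$ converges in law to $(U,\Phi(UYU'))$ with $U\sim\mu_1$. By Lemma 1(iii), $\Phi$ is a homeomorphism onto its range, so it preserves mutual information. Hence $\liminf I_{\kappa_j}(\mu_{1j},F)\ge I(\mu_1,F)$, and likewise for $G$. This gives $R_\theta(F,G)\le r_2$, a contradiction.

**Step (II).** Choose $\gamma\in(0,\frac12)$ with $(1-2\gamma)r_2>r_1$, and set
$$
\eta=\tfrac18\gamma\delta^2\min(\theta,1-\theta),\qquad p=\tfrac13(1-r/r_1),\qquad k=\lfloor n\theta\rfloor .
$$
Fix a quantizer of accuracy $\eta$ and apply it independently to the observations, obtaining $Z_1,\dots,Z_n$. Fix also a finite set $\mathcal Q\subset\mathcal P$ whose transforms form an $\eta$-net of all Hankel transforms. Write $F_i=F$ for $i\le k$ and $F_i=G$ for $i>k$.

Let $B$ be any nonempty set of at most $e^{nr}$ paths. Let $\mathbb P_B$ be the law under which the path $\mathbf U$ is uniform on $B$ and the data follow the alternative with that path. Let $\pi_i$ be the conditional law of $U_i$ given $Z_{<i}=(Z_1,\dots,Z_{i-1})$ under $\mathbb P_B$. All strings have positive probability, so $\pi_i$ is a well-defined function of $Z_{<i}$. We can therefore evaluate it under $H_0$ as well.

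Under $\mathbb P_B$ we have $X_i=U_iY_iU_i'$, where $Y_i\sim F_i$ is independent of $(\mathbf U,Z_{<i})$. The chain rule gives
$$
E_B\sum_i I_\kappa(\pi_i,F_i)=\sum_i I(U_i;Z_i\mid Z_{<i})\le I(\mathbf U;Z_1,\dots,Z_n)\le nr .\tag{6}
$$

Put $v_i=\mathcal H_{\pi_iF_i}$ and define
$$
V_Q=\sum_i\|e_Q(v_i)\|^2,\qquad M_Q=\sum_i\langle e_Q(v_i),v_i-\Phi(Z_i)\rangle .
$$
Our rejection region is
$$
\mathcal E_B=\{V_Q\ge8\eta n\text{ and }M_Q\le3\eta n\text{ for all }Q\in\mathcal Q\}\subset S^n .
$$
Note that $\|e_Q(v_i)\|\le2$. Under any law, each summand of $M_Q$ therefore differs from its conditional mean given $Z_{<i}$ by at most $4$. By Azuma's inequality, $M_Q$ deviates from the sum of these means by $\eta n$ or more, in a given direction, with probability at most $e^{-\eta^2n/32}$.

*Size.* Let $X_i\sim g_iQ_0$, and choose $Q\in\mathcal Q$ with $\|\mathcal H_Q-\mathcal H_{Q_0}\|\le\eta$. By Lemma 1(ii), $E\Phi(Z_i)$ lies within $2\eta$ of $\mathcal H_{g_iQ}\in K_Q$. By (4), the conditional means sum to at least $V_Q-4\eta n$. On $\mathcal E_B$, the variable $M_Q$ falls short of this sum by at least $\eta n$. So $\mathcal E_B$ has probability at most $e^{-\eta^2n/32}$ under every null law.

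*Average power.* Under $\mathbb P_B$, each conditional mean is at most $2\eta$. Hence the conditions on $M_Q$ fail with probability at most $|\mathcal Q|e^{-\eta^2n/32}$.

Suppose that $V_Q<8\eta n$ for some $Q$. Call $i$ good if $\|e_Q(v_i)\|\le\delta$. Fewer than $\gamma\min(\theta,1-\theta)n$ indices are not good. For large $n$, the two segments thus contain at least $(1-2\gamma)\theta n$ and $(1-2\gamma)(1-\theta)n$ good indices, respectively. In each segment, select the good index with the least $I_\kappa(\pi_i,F_i)$. Applying (5) to these two indices yields
$$
\sum_iI_\kappa(\pi_i,F_i)\ge(1-2\gamma)nr_2>nr_1 .
$$
By (6) and Markov's inequality, this has probability at most $r/r_1=1-3p$. Consequently $\mathbb P_B(\mathcal E_B)\ge2p$ for $n\ge n_0$, where $n_0$ does not depend on $B$.

**Step (III).** Since the average power is at least $2p$, the region $\mathcal E_B$ has power at least $p$ for at least a fraction $p$ of the paths in $B$. Delete these paths and repeat Step (II) with the rest. After at most $nr/p+1$ rounds no path remains.

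Let $\mathcal E$ be the union of the regions obtained. It has power at least $p$ for every path in $B$. For large $n$, its null probability is at most $e^{-cn}$ with $c=\eta^2/64$.

We now use the blowing-up method of [1, 12]. Let $\Delta$ be the Hamming distance from $(Z_1,\dots,Z_n)$ to $\mathcal E$, and reject when $\Delta\le3tn$. Under $H_0$ the $Z_i$ are independent, and each letter has probability at least $b$. Leaving $\ell$ given coordinates of a string free therefore multiplies its probability by at most $b^{-\ell}$. With $\ell=\lfloor3tn\rfloor$, the size is at most
$$
\binom n\ell b^{-\ell}e^{-cn}\le e^{-cn/2},
$$
provided that $t>0$ is small enough in terms of $b$ and $c$.

Under any product law, McDiarmid's inequality [13] gives
$$
\mathbb P\big(\pm(\Delta-E\Delta)\ge s\big)\le e^{-2s^2/n}.\tag{7}
$$
For a path in $B$ we have $\mathbb P(\Delta=0)\ge p$. Hence $E\Delta\le\sqrt{(n/2)\log(1/p)}\le tn$ for large $n$.

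The law of the quantized value of $X\sim gQ$ is continuous in $(g,Q)$, and $O(m)$ is compact. So there are $\varepsilon_0>0$ and open neighborhoods of $F$ and $G$ with the following property. Moving $g$ by at most $\varepsilon_0$, and moving $F$ or $G$ within its neighborhood, changes the quantized law by at most $t/3$ in total variation. Let $\mathcal N$ be the product of these neighborhoods with $(\theta-t/4,\theta+t/4)$, and put $\varepsilon=t\varepsilon_0/3$.

None of these choices depends on $B$. Since $h(\mathcal A)<r$, we may now take $B$ to be an $\varepsilon$-net of $\mathcal A_n$ for large $n$.

Consider an alternative with $(\tilde F,\tilde G,\tilde k/n)\in\mathcal N$ and path $\tilde{\mathbf g}\in\mathcal A_n$. Compare it with $(F,G,k)$ and a nearest path $\mathbf g\in B$. At most $tn/3$ indices have $\|\tilde g_i-g_i\|>\varepsilon_0$, and $|\tilde k-k|\le tn/3$ for large $n$. The two quantized strings can thus be coupled to differ in at most $tn$ places on average. So $E\Delta\le2tn$ under the new alternative, and by (7) the type II error is at most $e^{-2t^2n}$.

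**Step (IV).** The space $\mathcal P^2\times(0,1)$ is separable and metrizable. Hence countably many of the neighborhoods $\mathcal N$ cover all triples with $R_\theta(F,G)>h(\mathcal A)$. Let $\phi_{n,j}$ be the test attached to the $j$th of them. Choose $n_j\ge j$ so that its size is at most $\alpha2^{-j}$ for $n\ge n_j$. Then
$$
\phi_n=\max\{\phi_{n,j}:n_j\le n\},\qquad\max\emptyset=0,
$$
satisfies (a).

**Step (V).** This is the soft covering argument of [6, 19]. Let $\mu_1,\mu_2$ attain $R=R_\theta(F,G)$, and put
$$
\mathbb Q=(\mu_1F)^{\otimes k_n}\otimes(\mu_2G)^{\otimes(n-k_n)} .
$$
By Theorem 1(a), a level $\alpha$ test rejects with probability at most $\alpha$ under $\mathbb Q$.

Let $\mathbf U\sim\mu_1^{\otimes k_n}\otimes\mu_2^{\otimes(n-k_n)}$. Both informations are finite, so the alternative with path $\mathbf U$ almost surely has a density $L_{\mathbf U}$ with respect to $\mathbb Q$. Moreover, $EL_{\mathbf U}(x)=1$ for $\mathbb Q$-almost every $x$. If $\mathbf X$ is generated with path $\mathbf U$, the law of large numbers gives $n^{-1}\log L_{\mathbf U}(\mathbf X)\to R$ in probability.

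For $s>0$, draw $N=\lceil e^{n(R+2s)}\rceil$ independent copies $\mathbf U^j$ of $\mathbf U$. Split each density according to whether it exceeds $e^{n(R+s)}$. Bounding the lower part through its variance and the upper part through its mean, we obtain
$$
E\int\Big|\frac1N\sum_jL_{\mathbf U^j}-1\Big|\,d\mathbb Q\le e^{-ns/2}+2\,\mathbb P\big(\log L_{\mathbf U}(\mathbf X)>n(R+s)\big).
$$
The right-hand side tends to zero if $s=s_n\to0$ slowly enough. Let $\mathcal A_n$ consist of the paths in a realization for which the integral does not exceed this bound. Then $h(\mathcal A)\le R$, and the average power over these paths is at most $\alpha+o(1)$. ∎

In particular, every change detectable with fixed rotations remains detectable when the rotations drift, provided their total movement is at most a given $\ell_n=o(n)$.

## 4 Power study

Our comparison with eigenvalue tests is theoretical. Let $F$ have a density, and put $\mathcal P_F=\{G\in\mathcal P:\bar G=\bar F\}$. Against a change from $F$ to a law in $\mathcal P_F$, a level $\alpha$ eigenvalue test has power at most $\alpha$.

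**Theorem 3.** *If $F=\bar F$, every $G\in\mathcal P_F$ is compatible with $F$. If $F\ne\bar F$, the laws not compatible with $F$ form an open and dense subset of $\mathcal P_F$, and those among them that have a density are still dense.*

*Proof.* The first assertion holds with $Q=G$. Openness follows from Lemma 1(iv). Laws with densities are dense in $\mathcal P_F$, by the smoothing described after Theorem 1. It remains to show that $F=\bar F$ whenever the compatible laws contain a nonempty open set $\mathcal U\subset\mathcal P_F$.

A matrix with distinct eigenvalues is determined by its decreasingly ordered eigenvalues $\lambda$ and its *frame* $y\in O(m)/M$. Here $M$ is the group of diagonal sign matrices. The eigenvalue law $\omega$ of $F$ has no atoms and charges only distinct eigenvalues. A law $G\in\mathcal P_F$ is described by the conditional laws $G_\lambda$ of the frame, and $(\rho G)_\lambda=\rho G_\lambda$ for $\omega$-almost every $\lambda$.

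For a law $\xi$ on frames, continuity of the action gives
$$
\rho\xi=\delta_y\quad\Longrightarrow\quad g\xi=\delta_y\ \text{ for every }g\in\operatorname{supp}\rho .\tag{8}
$$
Call $G$ *pure* if $G_\lambda=\delta_{y(\lambda)}$ for a measurable function $y$. If a pure law equals $\rho_2Q$, then by (8) it equals $gQ$ for any $g\in\operatorname{supp}\rho_2$. Hence a pure law $G$ is compatible with $F$ only if
$$
F=\rho G\quad\text{for some }\rho\in\mathcal M.\tag{9}
$$

Pure laws are dense in $\mathcal P_F$. To approximate $G$, partition the eigenvalues and the frames into small cells $A$ and $V$. Since $\omega$ has no atoms, each $A$ can be divided into pieces of masses $G(A\times V)$. On each piece, let $y(\lambda)$ be a point of the corresponding $V$.

Thus (9) holds on a dense subset of $\mathcal U$. Since $\mathcal M$ is compact, it holds on all of $\mathcal U$.

Fix $G\in\mathcal U$. For every set $A$ of sufficiently small $\omega$-measure, replacing $G_\lambda$ by the uniform law for $\lambda\in A$ keeps us in $\mathcal U$. Applying (9) to the modified law shows that $F_\lambda$ is uniform for almost every $\lambda\in A$. Finitely many such sets cover all eigenvalues, so $F=\bar F$. ∎

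This also explains why $\mathcal T_n$ is not built from a difference of two transforms. Any $G\in\mathcal P_F$ is compatible with $\bar F$, and so is $F$. A pseudometric that vanishes on $\mathcal C$ must therefore vanish on all pairs with equal eigenvalue laws. The distance of [11] already separates as many pairs as any such pseudometric can. To detect more, one has to give up the triangle inequality.

## 5 Examples

### Example 1 – the relative orientation of two regimes

For $P_1,P_2\in\mathcal P$, $w\in(0,1)$ and $v\in O(m)$, let
$$
F=wP_1+(1-w)P_2,\qquad G=wP_1+(1-w)\,vP_2 .\tag{10}
$$
Then $\bar F=\bar G$, so eigenvalue tests cannot see the change.

**Proposition 1.** *In (10), $R_\theta(F,G)\le\log2$. Suppose further that $P_j=W_m(a,\Sigma_j)$, that $\Sigma_1$ has distinct eigenvalues, and that each ordered eigenvalue of $\Sigma_2$ exceeds the corresponding one of $\Sigma_1$. Then $R_\theta(F,G)>0$ unless $F$ and $G$ are OID.*

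*Proof.* A planar rotation is a product of two reflections. The normal form of an orthogonal matrix therefore gives $v=s_2s_1$ with orthogonal involutions $s_1,s_2$. Let $\mu_j=\frac12(\delta_I+\delta_{s_j})$ and $Q=wP_1+(1-w)s_1P_2$. Then $\mu_1F=\mu_1Q$ and $\mu_2G=\mu_2Q$. Both informations are at most $\log2$, which proves the upper bound.

For the second assertion, we may assume that $\Sigma_1$ is diagonal with increasing entries. With $\Lambda=\operatorname{diag}(\lambda)$, the law $F_\lambda$ has a density at the frame $uM$ proportional to
$$
c_1\operatorname{etr}(-\Sigma_1u\Lambda u')+c_2\operatorname{etr}(-\Sigma_2u\Lambda u'),
$$
where $c_1,c_2>0$ do not depend on $\lambda$.

The minimum of $\operatorname{tr}(\Sigma u\Lambda u')$ over $u$ pairs the eigenvalues of $\Sigma$ and $\Lambda$ in opposite orders. For $\Sigma_1$ it is attained only at the coordinate frame $y_0$. For $\Sigma_2$ and $v\Sigma_2v'$ it is strictly larger. Hence $F_{t\lambda}$ and $G_{t\lambda}$ tend to $\delta_{y_0}$ as $t\to\infty$.

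Suppose that $F=\rho_1Q$ and $G=\rho_2Q$. By Fubini's theorem, the conditional versions of these identities hold along an unbounded sequence on some ray. A limit point $\xi$ of $Q_{t\lambda}$ along this sequence satisfies $\rho_1\xi=\rho_2\xi=\delta_{y_0}$. By (8), after rotating $Q$ we may assume that $\xi=\delta_{y_0}$ and that $\rho_1,\rho_2$ are supported by $M$.

Let $\sigma$ be uniform on $M$. Then $\sigma F=\sigma Q=\sigma G$, and so $\sigma P_2=\sigma(vP_2)$. Distinct exponential functions are linearly independent, whence $v\Sigma_2v'=s\Sigma_2s$ for some $s\in M$. Since $sP_1=P_1$, we get $G=sF$. ∎

Thus every alternative within this Wishart family is detectable along all classes of sufficiently small entropy. This answers the question about calm and volatile days in the affirmative.

### Example 2 – an exact threshold

Take $m=2$ and $w=\frac12$. Let $A_1,A_2$ be nonscalar positive definite matrices with different spectra. Suppose that replacing $A_2$ by $vA_2v'$ changes the angle in $[0,\pi/2]$ between the principal axes of the two matrices.

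**Proposition 2.** *If $P_j=\delta_{A_j}$ in (10), then*
$$
R_\theta(F,G)=\min(\theta,1-\theta)\log2 .
$$
*If $P_j=W_2(a,aA_j^{-1})$, then $R_\theta(F,G)$ tends to this value as $a\to\infty$.*

*Proof.* In both cases $P_2$ is invariant under a reflection, so we may assume that $v$ is a reflection. Then $\mu=\frac12(\delta_I+\delta_v)$ satisfies $\mu F=\mu G$. Both $(\mu F,G)$ and $(F,\mu G)$ are compatible, which gives the upper bound. By lower semicontinuity, it suffices to prove the lower bound for point masses.

Let $\mu_1F=\rho_1Q$ and $\mu_2G=\rho_2Q$, with finite informations, and let $U\sim\mu_1$. The regime is independent of $U$ and is revealed by the spectrum. So $I(\mu_1,F)$ is the average of the Shannon entropies of $UA_1U'$ and $UA_2U'$, and both variables are discrete.

Let $q_1$ be the average of the masses of their largest atoms, and define $q_2$ in the same way for $G$. A discrete law whose largest atom has mass $q$ has entropy at least $2(1-q)\log2$ [7]. Hence
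$$
I(\mu_1,F)+I(\mu_2,G)\ge2(2-q_1-q_2)\log2 .
$$

It remains to show that $q_1+q_2\le\frac32$, and we may assume that $q_1,q_2>\frac12$. The two most likely values defining $q_1$ then occur together with positive probability. They therefore form a rotated copy of $\{A_1,A_2\}$ of $\mu_1F$-mass $q_1$. Since $\mu_1F=\rho_1Q$, some rotated copy of this set has $Q$-mass at least $q_1$. Likewise, some rotated copy of $\{A_1,vA_2v'\}$ has $Q$-mass at least $q_2$.

The angles differ, so these two sets share at most one point. Since $\bar Q=\bar F$, that point has $Q$-mass at most $\frac12$. Thus $q_1+q_2\le\frac32$. ∎

Hiding the change of angle between two point masses therefore costs exactly one bit per observation of the shorter segment.

### Example 3 – eigenvectors that begin to depend on the eigenvalues

Fix an absolutely continuous eigenvalue law $\omega$. Let $F_\lambda=\delta_{y_0}$ and $G_\lambda=\delta_{y(\lambda)}$, where the law of $y(\lambda)$ has no atoms. Then $R_\theta(F,G)=\infty$, although $\bar F=\bar G$.

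Indeed, $I(\mu_2,G)$ is the $\omega$-average of the Shannon entropy of $\mu_2\delta_{y(\lambda)}$, and similarly for $F$. Since $M$ is finite, finite informations force $\mu_1$ and $\mu_2$ to be carried by countable sets $S_1$ and $S_2$.

Suppose that $\mu_1F=\rho_1Q$ and $\mu_2G=\rho_2Q$. By Fubini's theorem there are $g_1,g_2$ such that $g_1y\in S_1y_0$ and $g_2y\in S_2\,y(\lambda)$ for $Q$-almost every $(\lambda,y)$. Then $y(\lambda)$ lies almost surely in the countable set $S_2^{-1}g_2g_1^{-1}S_1y_0$, a contradiction.

So this change is detectable along every class of finite entropy. By lower semicontinuity, the smoothed pairs $(\sigma F,\sigma G)$ of Section 2 have arbitrarily large thresholds, while having densities and equal eigenvalue laws.

## Conclusion

The OID hypothesis can be tested well beyond the eigenvalues, even though it allows one unknown rotation per observation. The threshold $R_\theta$ determines exactly how much movement of the rotations a given change can withstand. It vanishes only when the two laws are random rotations of a common law.

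These results describe what is statistically possible, and we do not provide an efficient algorithm. The statistic $\mathcal T_n$ involves a nonconvex minimization, and its critical value is conservative. The tests of Theorem 2 may involve exponentially many paths. Replacing $D$ by any lower bound preserves the level, so tractable relaxations of $\mathcal C$ are a natural subject for further work.
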